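\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AV}{\mathrm{AVaR}}
\newcommand{\AVb}{\overline{\mathrm{AVaR}}}
\newcommand{\AVt}{\widetilde{\mathrm{AVaR}}}
\DeclareMathOperator{\dist}{dist}

\title{An elementary proof of the error bound for\\ Langevin estimation of risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu and Tangpi stated a non-asymptotic bound on the mean squared error made when the optimized average value at risk is estimated by stochastic gradient Langevin dynamics. We give a short proof that stays in discrete time and quotes no result on diffusions, numerical schemes or functional inequalities. It rests on a Gaussian change of measure and on the approximate invariance of the Gibbs measure. The printed statement needs three corrections, concerning the number of steps, the penalty for the constraint, and a logarithm for non-convex losses. We show by examples that each is needed, and prove the corrected bound under weaker assumptions on the loss.
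\end{abstract}

\noindent\textbf{Mathematics Subject Classification} 91G70 $\cdot$ 65C05 $\cdot$ 60J05

\section{Introduction}

An investor who has to hold capital against a random loss wants to know how small that capital can be made by a good choice of portfolio. A standard measure of the capital is the average value at risk at level $u\in(0,1)$. By the formula of Rockafellar and Uryasev \cite{RU},
\[
\AV_u(X)=\min_{q\in\R}\Big(q+\frac1{1-u}\E[(X-q)^+]\Big).
\]
Minimizing it over portfolios is therefore a stochastic optimization problem. The objective is in general neither smooth nor convex, and it is known only through samples.

Chu and Tangpi \cite{CT} estimate the optimal value by averaging the empirical objective over independent runs of a Langevin algorithm. Their main result, \cite[Theorem 2.3]{CT},\footnote{Our numbering and comments refer to the arXiv version of \cite{CT} dated February 2023.} bounds the mean squared error by
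\begin{equation}\label{eq:printed}
\frac{C^1_{(u,t,\lambda)}}{N}+C^2_{(u,t,\lambda)}\gamma^2+C^3_{(u,t,\lambda)}h^2+C^4_{(u,\lambda)}e^{-tC^5_{(\lambda)}}+\frac{C^6_{(u)}}{\lambda^2}.
\end{equation}
Here $N$ is the sample size, $\gamma$ a regularization parameter, $h$ the step size, $t$ the time horizon and $\lambda$ the inverse temperature. Their argument splits the error into seven terms involving three Markov chains and a diffusion. It invokes strong error estimates for numerical schemes, a Poincar\'e inequality, and the contraction theorem of Eberle \cite{Eb}. It also treats the gradient of the objective as Lipschitz, which the assumptions do not guarantee.

Non-asymptotic guarantees for non-convex Langevin optimization go back to Raginsky, Rakhlin and Telgarsky \cite{RRT}. Naldi, Rando, Rosasco and Villa \cite{NRRV} recently gave a more direct derivation, based on a Lipschitz gradient and a logarithmic Sobolev inequality. For the average value at risk, Sabanis and Zhang \cite{SZ} allow discontinuous stochastic gradients whose mean is Lipschitz. The closest recent work is by Ding, Sabanis and Zhang \cite{DSZ}, who remove this condition for softmax portfolios. Like \cite{JLMS,LMS}, they pass through the contraction of a diffusion whose potential is semi-convex and strongly convex at infinity. These recent bounds have better constants than ours, but they do not give \eqref{eq:printed}: our objective need not be semi-convex, and it grows only linearly in $q$ as $\gamma\to0$.

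The purpose of this note is to prove the bound of \cite{CT} from scratch. \emph{As printed, the theorem is false}, so we prove it with three corrections, each forced by a counterexample (Section \ref{sec:compare}). We keep all five terms, the full range of parameters, and the dependence of the constants displayed in \eqref{eq:printed}. Of the five assumptions in \cite{CT} we use only the first two.

The proof compares the algorithm with one other chain, driven by the true, unregularized gradient. An explicit Gaussian likelihood ratio controls sampling and regularization together. The same ratio gives a Harnack inequality. An integration by parts shows that the Gibbs measure is almost invariant, and Doeblin's argument on a large ball then shows that the chain approaches it. The main saving comes from the last term of \eqref{eq:printed}: an error of size $1/\lambda$ is allowed anyway, so we need neither a sharp order of discretization nor a spectral gap.

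The individual tools are known. Changes of measure for Langevin algorithms are used by Dalalyan \cite{Da} and in \cite{RRT}, and relative entropy is converted directly into objective values in \cite{NRRV}. Our Harnack inequality is of the type introduced by Wang \cite{Wa}. Its proof follows the coupling idea of Arnaudon, Thalmaier and Wang \cite{ATW}, developed in discrete time by Altschuler and Chewi \cite{AC}. The expansion around the heat semigroup in Lemma \ref{lem:inv} adapts the method of Bencheikh and Jourdain \cite{BJ} for bounded measurable drifts. Doeblin's argument is classical \cite{MT}, and mixing up to a tail error is the idea behind the weak Poincar\'e inequalities of R\"ockner and Wang \cite{RW}. Lemma \ref{lem:gibbs} is a variant of \cite[Proposition 11]{RRT}.

Section \ref{sec:main} describes the estimator and states the results. Section \ref{sec:avar} contains the whole proof of the main theorem. Section \ref{sec:general} deduces a bound for general risk measures, and the Appendix contains the counterexamples.

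\medskip
\noindent\textbf{Notations:} We write $\mu(\psi)=\int\psi\dd\mu$, $\|\mu-\nu\|=\sup_{|\varphi|\le1}|(\mu-\nu)(\varphi)|$, and $H(\mu|\nu)$ for relative entropy. Constants are at least $1$ and may change from line to line. The letter $C$ depends only on the problem (including $u$ and the dimension), the penalty and the starting point. A constant $C_\lambda$ may also depend on $\lambda$, with $C_\lambda\le e^{C\lambda}$ for $\lambda\ge1$. Finally, $C_{t,\lambda}$ stands for $C_\lambda e^{Ct}$. No constant depends on $N$, $\gamma$ or $h$.

\section{The estimator and the main results}\label{sec:main}

\subsection{Estimation of the average value at risk}

Let $f(r,S)$ be the loss of the portfolio $r\in\R^{d-1}$ under the random risk factors $S$, and let $A\subset\R^{d-1}$ be non-empty, compact and convex. For $z=(r,q)\in\R^d$ put
\[
\widetilde L(z)=q+\frac1{1-u}\E[(f(r,S)-q)^+],\qquad a(r)=\min_q\widetilde L(r,q)=\AV_u(f(r,S)).
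\]
The quantity to be estimated is $\AVb_u(f)=\min_{r\in A}a(r)$. Given independent copies $S^1,\dots,S^N$ of $S$ and a penalty $p(r)=\alpha\dist^2(r,A)+\theta\dist(r,A)$ with $\alpha,\theta\ge0$, let
\[
\widetilde\ell(z)=q+\frac1{(1-u)N}\sum_{i=1}^N(f(r,S^i)-q)^+,\qquad
\overline\ell(z)=\widetilde\ell(z)+\frac\gamma2q^2+p(r).
\]
Gradients are computed with the conventions $(x^+)'=1_{\{x>0\}}$ and $\nabla p=0$ on $A$. Fix $z_0\in\R^d$, and let $\xi^i_m$ be standard Gaussian vectors, independent of each other and of the sample. The chains and the estimator are
\[
\overline Z^i_0=z_0,\qquad
\overline Z^i_{m+1}=\overline Z^i_m-h\nabla\overline\ell(\overline Z^i_m)+\sqrt{2h/\lambda}\,\xi^i_m,\qquad
\AVt_u(f)=\frac1N\sum_{i=1}^N\overline\ell(\overline Z^i_M).
\]

\begin{assumption}\label{ass}
(i) $\E|S|^2<\infty$.\\
(ii) The function $f$ is $K$-Lipschitz in $(r,s)$ and continuously differentiable in $r$.\\
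(iii) The penalty is exact: $\liminf_{|r|\to\infty}(a+p)(r)/|r|>0$ and $\min_{\R^{d-1}}(a+p)=\AVb_u(f)$.
\end{assumption}

Condition (iii) restricts the choice of $p$, not the problem. Indeed, $a$ is $K$-Lipschitz, so $\alpha=1$, $\theta=K$ always works; this is the usual exact penalization \cite{Cl}. The choice $\alpha=1$, $\theta=0$ gives the function $\overline\ell$ and the chain $\overline Z$ of \cite{CT}. It is exact whenever $A$ contains a global minimizer of $a$, as is taken for granted in the proof of \cite[Lemma 3.9]{CT}.

\begin{theorem}\label{thm:avar}
Under Assumption \ref{ass}, for all $t,\lambda>0$, $0<\gamma<1$, all integers $M,N\ge1$, and $h=t/M$,
\begin{equation}\label{eq:main}
\E\Big[\big|\AVt_u(f)-\AVb_u(f)\big|^2\Big]
\le C_{t,\lambda}\Big(\frac1N+\gamma^2+h^2\Big)+C_\lambda e^{-t/C_\lambda}+C\,\frac{\log^2(2+\lambda)}{\lambda^2}.
\end{equation}
If $f$ is convex in $r$, the logarithm can be omitted.
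\end{theorem}

To reach a given accuracy, one chooses first $\lambda$, then $t$, and then $N$, $\gamma$ and $h$. As in \cite{CT}, the exponents do not depend on the dimension, while the constants do.

\subsection{Comparison with the printed statement}\label{sec:compare}

Theorem \ref{thm:avar} departs from \cite[Theorem 2.3]{CT} in three ways. The Appendix gives a counterexample for each.
\begin{enumerate}
\item[(a)] \emph{The chain must run until time $t$.} The printed statement takes $M$ steps of size $t/M^2$. With that step size one needs $M^2$ steps, which is Theorem \ref{thm:avar} with $M^2$ in place of $M$.
\item[(b)] \emph{The chain must enforce the constraint.} The printed statement evaluates $\overline\ell$ along a chain $\widetilde Z'$ with no penalty in its drift. The printed proof bounds the error for $\overline Z$, as we do. Both versions can fail when the constraint is active, which is why we ask for an exact penalty. Remark \ref{rem:variants} covers $\widetilde Z'$ when no penalty is needed.
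\item[(c)] \emph{For non-convex $f$ the logarithm is necessary.}
\end{enumerate}

\subsection{Estimation of general convex risk measures}

Let $\rho$ be a law-invariant convex risk measure with Kusuoka representation \cite{Ku}
\[
\rho(X)=\sup_\omega\Big(\int\AV_u(X)\,\omega(\mathrm du)-\beta(\omega)\Big),
\]
where $\omega$ ranges over probability measures on $[0,1)$ and $\beta\ge0$. Following Bartl and Tangpi \cite{BT}, call $\rho$ \emph{$\tau$-regular} if $\sup_n\rho(X^*\wedge n)<\infty$, where $\PP(X^*\ge x)=x^{-\tau}$ for $x\ge1$. For $X=f(r,S)$ with $f$ bounded, the supremum may be restricted to $\mathcal M=\{\beta\le\beta_0\}$ for a large $\beta_0$. Fix $\delta\in(0,1)$, let $J=\lceil\lambda\rceil$, and let $\hat u$ be the least multiple of $\delta/J$ exceeding $u$. Put
\begin{align*}
\underline\rho(f)&=\sup_{\omega\in\mathcal M}\Big(\int_{[0,1)}\AVb_u(f)\,\omega(\mathrm du)-\beta(\omega)\Big),\\
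\widetilde\rho^{\,\delta}(f)&=\sup_{\omega\in\mathcal M}\Big(\int_{[0,\delta)}\AVt_{\hat u}(f)\,\omega(\mathrm du)-\beta(\omega)\Big).
\end{align*}

\begin{theorem}\label{thm:general}
Let $\rho$ be $\tau$-regular with $\tau>1$, let $f$ be bounded, and let Assumption \ref{ass} hold with $\alpha=1$, $\theta=K$. For parameters as in Theorem \ref{thm:avar},
\[
\E\Big[\big|\widetilde\rho^{\,\delta}(f)-\underline\rho(f)\big|^2\Big]
\le c(1-\delta)^{2/\tau}+c_{\delta,t,\lambda}\Big(\frac1N+\gamma^2+h^2\Big)+c_{\delta,\lambda}e^{-t/c_{\delta,\lambda}}+c_\delta\frac{\log^2(2+\lambda)}{\lambda^2},
\]
where the constants depend only on $\rho,\beta_0,f,S,A,K,z_0$ and their subscripts.
\end{theorem}

This is a counterpart of \cite[Theorem 2.6]{CT} that uses finitely many levels $u$. There, $\underline\rho(f)$ is identified with $\inf_{r\in A}\rho(f(r,S))$. This is correct if one portfolio is optimal at every level, for instance if the portfolio is fixed. It is false in general (see the Appendix), and we do not claim it.

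\section{Rate for the average value at risk}\label{sec:avar}

\subsection{Preliminaries}

Put $F=\widetilde L+p$, $g=F-\min F$ and $b=\E\nabla\widetilde\ell+\nabla p$, so that $\min F=\AVb_u(f)$. For each $s$, the Lipschitz function $(f(r,s)-q)^+$ is $C^1$ outside a Lebesgue null set. By Fubini's theorem, $b$ is thus the weak gradient of the locally Lipschitz function $F$. With $W(z)=|z|+\alpha|r|^2$ we have
\begin{equation}\label{eq:growth}
|b(x)-b(y)|\le C(1+|x-y|),\qquad W/C-C\le g\le C(1+W).
\end{equation}
The upper bounds hold because $\nabla\widetilde\ell$ and $\nabla\dist$ are bounded and $\nabla\dist^2$ is Lipschitz. For the lower bound, Jensen's inequality gives $F\ge u|q|-|\E f(r,S)|/(1-u)$. Take a convex combination of this and $F\ge a+p\ge(|r|+\alpha|r|^2)/C-C$.

Let $I(\lambda)=\int e^{-\lambda g}\dd z$, and let $\pi=e^{-\lambda g}/I(\lambda)$ be the Gibbs measure. Integration by parts gives
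\begin{equation}\label{eq:ibp}
\pi(\operatorname{div}v)=\lambda\,\pi(b\cdot v)
\end{equation}
for $C^1$ vector fields $v$ with bounded derivative. Write $V(z)=1+|z|^2$. By \eqref{eq:growth}, and since $g$ is Lipschitz near a minimizer,
\begin{equation}\label{eq:pi}
\lambda^{-d}/C\le I(\lambda)\le I(\lambda/2)\le C,\qquad e^{-C\lambda V(z)}\le\pi(z)\le e^{\lambda(C-|z|/C)}\qquad\text{for }\lambda\ge1.
\end{equation}

A \emph{chain with drifts $b_k$} is a process $X_{k+1}=X_k-hb_k(X_k)+\sqrt{2h/\lambda}\,\xi_k$ with independent standard Gaussian $\xi_k$. Let $P$ be the transition kernel of the chain with drift $b$, and let $\mu_m=P^m(z_0,\cdot)$. If $|b_k(z)|\le C(1+|z|)$, and $X_0=z_0$ or $X_0\sim\pi$, then
\begin{equation}\label{eq:mom}
\E[V(X_m)^4]\le C_\lambda e^{Cmh}.
\end{equation}
This follows by applying the discrete Gr\"onwall inequality to
\[
\|X_m\|_{L^8}\le\|X_0\|_{L^8}+C\sqrt{mh/\lambda}+Ch\sum_{k<m}(1+\|X_k\|_{L^8}).
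\]

For probability measures $\mu,\nu$ we will use
\begin{equation}\label{eq:cs}
|(\mu-\nu)(\psi)|^2\le2(\mu+\nu)(\psi^2)\,\min\{\|\mu-\nu\|,H(\mu|\nu)\}.
\end{equation}
To see this, factor the difference of densities as $(\sqrt\mu+\sqrt\nu)(\sqrt\mu-\sqrt\nu)$ and apply Cauchy--Schwarz. The integral $\int(\sqrt\mu-\sqrt\nu)^2$ is at most $\|\mu-\nu\|$, and at most $H(\mu|\nu)$ since $-\log x\ge1-x$.

\begin{lemma}\label{lem:gauss}
Let $\PP$ and $\PP'$ be the laws of the first $n$ steps of two chains with the same starting point and with Borel drifts $b_k$ and $b_k'$ of linear growth. With expectations taken under $\PP$,
\[
H(\PP|\PP')=\frac{\lambda h}4\sum_{k<n}\E|(b_k-b_k')(X_k)|^2,\qquad
\E\Big[\Big(\frac{\mathrm d\PP'}{\mathrm d\PP}\Big)^2\Big]\le\exp\Big(\frac{\lambda nh}2\sup_{k,z}|(b_k-b_k')(z)|^2\Big).
\]
\end{lemma}

\begin{proof}
Put $v_k=\sqrt{\lambda h/2}\,(b_k-b_k')(X_k)$. Dividing the Gaussian transition densities gives $\mathrm d\PP'/\mathrm d\PP=\prod_{k<n}\exp(v_k\cdot\xi_k-|v_k|^2/2)$. Given the past, the $k$-th factor has mean logarithm $-|v_k|^2/2$ and second moment $e^{|v_k|^2}$.
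\end{proof}

\subsection{Proof of Theorem \ref{thm:avar}}

The error is the sum of three terms, of which only the first is random:
\begin{equation}\label{eq:decomp}
\AVt_u(f)-\AVb_u(f)=\big[\AVt_u(f)-\mu_M(F)\big]+(\mu_M-\pi)(g)+\pi(g).
\end{equation}
They are bounded in Lemmas \ref{lem:sample}, \ref{lem:mix} and \ref{lem:gibbs}, respectively.

\begin{lemma}\label{lem:sample}
We have $\E|\AVt_u(f)-\mu_M(F)|^2\le C_{t,\lambda}(1/N+\gamma^2)$.
\end{lemma}

\begin{proof}
Given the sample, the $\overline Z^i_M$ are independent with a common law $\nu$. Write
\[
\AVt_u(f)-\mu_M(F)=\big[\AVt_u(f)-\nu(\overline\ell)\big]+(\nu-\mu_M)(\psi)+\mu_M(\overline\ell-F),\qquad\psi=\overline\ell-\overline\ell(0).
\]
For every sample, $|\nabla\overline\ell(z)|\le C(1+|z|)$ and $|\psi|\le CV$. So $(\nu+\mu_M)(\psi^2)\le C_{t,\lambda}$ by \eqref{eq:mom}, and the first term has mean square at most $C_{t,\lambda}/N$.

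At a fixed point $z$, both $\nabla\widetilde\ell(z)$ and $\widetilde\ell(z)$ are averages of $N$ independent terms of variance at most $C$. For $\widetilde\ell$ this holds because $(f(r,s)-q)^+$ is $K$-Lipschitz in $s$. Hence
\[
\E|\nabla\overline\ell(z)-b(z)|^2+\E|\overline\ell(z)-F(z)|^2\le C(1/N+\gamma^2)V(z)^2.
\]
The measures $\mu_m$ do not depend on the sample, so we may integrate this bound against them and use \eqref{eq:mom}. By Jensen's inequality, this bounds the third term. Since relative entropy decreases on passing to marginals, Lemma \ref{lem:gauss} also gives
\[
\E H(\mu_M|\nu)\le\frac{\lambda h}4\sum_{m<M}\mu_m\big(\E|\nabla\overline\ell-b|^2\big)\le C_{t,\lambda}(1/N+\gamma^2).
\]
By \eqref{eq:cs}, this bounds the second term.
\end{proof}

The second term of \eqref{eq:decomp} requires two facts about $P$: a Harnack inequality, and the approximate invariance of $\pi$.

\begin{lemma}\label{lem:harnack}
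Let $h\le1$ and $n=\lceil1/h\rceil$. For all Borel $\varphi\ge0$ and $x,y\in\R^d$,
\[
(P^n\varphi(x))^2\le e^{C\lambda(1+|x-y|^2)}P^n(\varphi^2)(y).
\]
\end{lemma}

\begin{proof}
Let $X$ be the chain with drift $b$ started at $x$, and put $w_k=(1-k/n)(y-x)$. The process $X_k+w_k$ starts at $y$ and ends at $X_n$. It is a chain with drifts $b'_k=b(\cdot-w_k)+(y-x)/(nh)$. Since $1\le nh\le2$, \eqref{eq:growth} gives $|b'_k-b|\le C(1+|x-y|)$. Let $\PP'$ be its law, and let $\PP$ be the law of the chain with drift $b$ started at $y$. Then $P^n\varphi(x)$ is the $\PP$-expectation of $\varphi$ at the endpoint times $\mathrm d\PP'/\mathrm d\PP$. Apply Cauchy--Schwarz and Lemma \ref{lem:gauss}.
\end{proof}

\begin{lemma}\label{lem:inv}
For $h\le1$ and $m\ge0$, we have $\|\pi P^m-\pi\|\le C_\lambda(1+mh)h^{1/4}$.
\end{lemma}

\begin{proof}
Let $k=\lceil h^{-3/4}\rceil$, so that $kh\le2h^{1/4}$, and let $D=\max_{j\le k}\|\pi P^j-\pi\|$. Markov kernels do not increase total variation, so $\|\pi P^m-\pi\|\le\lceil m/k\rceil D$. It therefore suffices to prove $D\le C_\lambda\sqrt h$.

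For $|\varphi|\le1$, put $\varphi_s(x)=\E\varphi(x+\sqrt{2s/\lambda}\,\xi_0)$. Differentiating the Gaussian density gives $\partial_s\varphi_s=\Delta\varphi_s/\lambda$ and $|\nabla^l\varphi_s|\le C_\lambda s^{-l/2}$ for $l=1,2,3$. For $i\ge1$ let
\[
\psi_i=P\varphi_{(i-1)h}-\varphi_{ih},\qquad\text{that is,}\qquad\psi_i(x)=\varphi_{ih}(x-hb(x))-\varphi_{ih}(x).
\]
Telescoping $\pi P^{j-i}(\varphi_{ih})$ and $\pi(\varphi_{ih})$ over $i$ yields, for $j\le k$,
\begin{equation}\label{eq:duhamel}
(\pi P^j-\pi)(\varphi)=\sum_{i=1}^j(\pi P^{j-i}-\pi)(\psi_i)+\sum_{i=1}^j\pi(\psi_i+\varphi_{ih}-\varphi_{(i-1)h}).
\end{equation}
We have $|\psi_i|\le C_\lambda\sqrt{h/i}\,|b|$, and $(\pi P^{j-i}+\pi)(|b|^4)\le C_\lambda$ by \eqref{eq:mom}. By H\"older's inequality, the first sum is at most $C_\lambda D^{3/4}\sum_{i\le k}\sqrt{h/i}\le C_\lambda h^{1/8}D^{3/4}$.

By \eqref{eq:ibp}, $\partial_s\pi(\varphi_s)=\pi(b\cdot\nabla\varphi_s)$ for $s>0$. Also $\pi(\varphi_s)$ is continuous at $s=0$, because $\pi$ has a density. So the $i$-th term of the second sum equals
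\[
\pi(\psi_i+hb\cdot\nabla\varphi_{ih})+\int_{(i-1)h}^{ih}\pi\big(b\cdot(\nabla\varphi_s-\nabla\varphi_{ih})\big)\dd s.
\]
By Taylor's formula and $ih\le2$, the first part is at most $C_\lambda h/i\le C_\lambda\sqrt h\,i^{-3/2}$. The integral is also at most $C_\lambda\sqrt h\,i^{-3/2}$: use the bound on $\nabla\varphi_s$ if $i=1$, and the bound on $\partial_s\nabla\varphi_s=\nabla\Delta\varphi_s/\lambda$ if $i\ge2$.

Thus \eqref{eq:duhamel} gives $D\le C_\lambda(h^{1/8}D^{3/4}+\sqrt h)$. Whichever term on the right is larger, $D\le C_\lambda\sqrt h$ follows.
\end{proof}

\begin{lemma}\label{lem:mix}
If $|\psi|\le V$, then $|(\mu_M-\pi)(\psi)|\le9/\lambda+C_\lambda e^{-t/C_\lambda}+C_{t,\lambda}h$.
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, the left side is always at most $C_{t,\lambda}$. This settles the case $t<2$. It also settles the case where $h$ exceeds any given threshold of the form $1/C_{t,\lambda}$. So assume that $t\ge2$ and that $h$ is below such a threshold, as small as needed below. Put $n=\lceil1/h\rceil\le M$ and $Q=P^n$.

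\emph{Tails.} For $R\ge1$ let $B=\{V\le R\}$ and $\chi=V1_{B^c}$. For $n\le m\le M$, apply Lemma \ref{lem:harnack} with $x=z_0$ and $\varphi=P^{m-n}\chi$, noting that $\varphi^2\le P^{m-n}(\chi^2)$. Integrating against $\pi(\mathrm dy)$ over $|y-z_0|\le1$ gives a constant $\Lambda=C_\lambda$, independent of $R$, such that
\[
\mu_m(\chi)^2\le\Lambda\,\pi P^m(\chi^2)\le\Lambda\,\pi(\chi^2)+C_{t,\lambda}h^{1/8}.
\]
The second inequality follows from \eqref{eq:cs}, \eqref{eq:mom} and Lemma \ref{lem:inv}. Choose $R=R(\lambda)$ with $\Lambda\pi(\chi^2)\le\lambda^{-2}$; for $\lambda\ge1$, \eqref{eq:pi} allows $R\le C$. With a small enough threshold for $h$, both $\mu_m(\chi)$ and $\pi(\chi)$ are at most $2/\lambda$. In particular, $\mu_m(B^c)$ and $\pi(B^c)$ are at most $\eta=2/(\lambda R)$.

\emph{Contraction.} For $x,y\in B$ and a Borel set $E$, Lemma \ref{lem:harnack} gives $Q(y,E)\ge2\varepsilon Q(x,E)^2$ with $2\varepsilon=e^{-C\lambda R}$. Since $v-2\varepsilon v^2\le1-\varepsilon$ for $v\in[0,1]$, we get $\frac12\|Q(x,\cdot)-Q(y,\cdot)\|\le1-\varepsilon$.

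Let $D_m=\frac12\|\mu_m-\pi\|$. The positive and negative parts of $\mu_m-\pi$ have mass $D_m$ and are dominated by $\mu_m$ and $\pi$. So each contains a piece of mass $(D_m-\eta)^+$ carried by $B$. The kernel $Q$ contracts the difference of these pieces by the factor $1-\varepsilon$ and does not expand the rest. Hence
\[
D_{m+n}\le D_m-\varepsilon(D_m-\eta)+\|\pi Q-\pi\|,\qquad n\le m\le M.
\]
We can iterate this $\lfloor M/n\rfloor-1\ge t/2-2$ times, ending at $M$. With Lemma \ref{lem:inv}, this gives $D_M\le e^{2-\varepsilon t/2}+\eta+C_\lambda h^{1/4}/\varepsilon$. Therefore
\[
|(\mu_M-\pi)(\psi)|\le2RD_M+(\mu_M+\pi)(\chi)\le2Re^{2-\varepsilon t/2}+8/\lambda+C_\lambda h^{1/4}.
\]
The last term is at most $1/\lambda$ if the threshold is small enough.
\end{proof}

It remains to bound the bias of the Gibbs measure.

\begin{lemma}\label{lem:gibbs}
We have $0\le\pi(g)\le C\log(2+\lambda)/\lambda$. If $f$ is convex in $r$, then $\pi(g)\le d/\lambda$.
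\end{lemma}

\begin{proof}
By Jensen's inequality, $e^{\lambda\pi(g)/2}\le\pi(e^{\lambda g/2})=I(\lambda/2)/I(\lambda)$. For $\lambda\ge1$ this ratio is at most $C\lambda^d$ by \eqref{eq:pi}. For $\lambda\le1$ it is at most $C$ by a change of variables, since \eqref{eq:growth} gives $g(cz)\ge2g(z)-C$ for a large constant $c$.

If $f$ is convex in $r$, then $F$ is convex. So $g(z)\le b(z)\cdot(z-z^*)$ almost everywhere, where $z^*$ is a minimizer. Apply \eqref{eq:ibp} with $v(z)=z-z^*$.
\end{proof}

Since $0\le g\le CV$, inserting Lemmas \ref{lem:sample}, \ref{lem:mix} and \ref{lem:gibbs} into \eqref{eq:decomp} proves Theorem \ref{thm:avar}.\qed

\begin{remark}\label{rem:variants}
The proof also covers the variants of the estimator that occur in \cite{CT}. The parameter $\gamma$ enters only in Lemma \ref{lem:sample}, whose proof is unchanged if $q^2$ is replaced by $|z|^2$ or if $\dist^2(r,A)$ is added to it.

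Next, suppose $w=\dist^2(r,A)$ is added to $\overline\ell$ in the final average but not in the drift. As $w\le CV$, Lemmas \ref{lem:sample} and \ref{lem:mix} apply with $F+w$ and $g+w$ as integrands, and the last term of \eqref{eq:decomp} becomes $\pi(g+w)$. For $p=0$ this is the printed estimator, built from $\widetilde Z'$. If $p=0$ is exact and all minimizers of $a$ are interior to $A$, then $g\ge1/C$ on $\{w>0\}$. For $\lambda\ge1$ we then have $\pi(w)\le Ce^{-\lambda/C}$, so \eqref{eq:main} holds for that estimator too.
\end{remark}

\section{Rate for general risk measures}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $U=\{\delta/J,2\delta/J,\dots,\delta\}$. Recall that $\AV_u(X)$ is the average of the quantile function of $X$ over $(u,1)$. Thus $u\mapsto\AVb_u(f)$ is $2\|f\|_\infty/(1-\delta)$-Lipschitz on $[0,\delta]$, and
\[
|\widetilde\rho^{\,\delta}(f)-\underline\rho(f)|
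\le\|f\|_\infty\sup_{\omega\in\mathcal M}\omega([\delta,1))+\frac{2\|f\|_\infty}{(1-\delta)\lambda}+\max_{u\in U}\big|\AVt_u(f)-\AVb_u(f)\big|.
\]
The first term is handled as in \cite{BT}. For large $n$ we have $\AV_u(X^*\wedge n)\ge(1-\delta)^{-1/\tau}1_{\{u\ge\delta\}}$. Hence $\omega([\delta,1))\le(\sup_n\rho(X^*\wedge n)+\beta_0)(1-\delta)^{1/\tau}$ for $\omega\in\mathcal M$.

For the last term we use \eqref{eq:decomp} at each $u\in U$. The largest squared random part is at most the sum of all $J$ of them, to which Lemma \ref{lem:sample} applies. Since $U$ is a finite set determined by $\delta$ and $\lambda$, only the terms of order $1/\lambda$ and $\log(2+\lambda)/\lambda$ need to be uniform in $u$. We may assume $\lambda>1$, as otherwise $U=\{\delta\}$.

For $u\le\delta$ we have $u|z|-c_\delta\le g\le c_\delta V$, and $g$ is $c_\delta$-Lipschitz on the unit ball around a minimizer. So the first term in Lemma \ref{lem:mix} contributes at most $c_\delta/\lambda$. Also $I(\lambda/2)/I(\lambda)\le c_\delta(\lambda/u)^d\le c_\delta\lambda^{2d}$ for $u\in U$, so the proof of Lemma \ref{lem:gibbs} gives $\pi(g)\le c_\delta\log(2+\lambda)/\lambda$.
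\end{proof}

\section{Appendix}

We justify the corrections made in Section \ref{sec:main}. The constants in \eqref{eq:printed} are allowed to depend on the problem, the starting point and their subscripts. In (a)--(c) we take $f(r,s)=\phi(r)+s$ with $\phi\ge0$ and $S\sim\mathcal N(1,1)$. Then $a=\phi+a_0$ with $a_0=\AV_u(S)$, and conditions (i)--(iv) of \cite[Assumption 2.2]{CT} hold.

Condition (v) there requires $(z-z')\cdot(\nabla L(z)-\nabla L(z'))\ge c|z-z'|$ for some $c>0$ and all distant $z,z'$, together with an integrability condition that is automatic here. For the printed $L=\widetilde L+\gamma q^2/2$ it holds if $d=1$. It never holds if $d\ge2$: take $z=(r,q)$, $z'=(r',q)$ and let $q\to\infty$, so that $\nabla_r\widetilde L\to0$. The proofs in \cite{CT} use $L=\widetilde L+\gamma|z|^2/2$ instead, and then (v) always holds because $\nabla\widetilde L$ is bounded. By Remark \ref{rem:variants}, the examples apply to either regularization.

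\paragraph{(a) The number of steps.}
Let $d=1$ and $\phi=0$, so that every printed hypothesis holds. Then $M$ steps of size $t/M^2$ cover only the time $t/M$. As $M,N\to\infty$ and $\gamma\to0$, the endpoints of the chains tend to $z_0$, and the estimator tends to $\widetilde L(z_0)$ in $L^2$. Letting next $t\to\infty$ and then $\lambda\to\infty$, the bound \eqref{eq:printed} would show that every $z_0$ minimizes $\widetilde L$.

\paragraph{(b) The constraint.}
Let $d=2$, $\phi(r)=\sqrt{1+r^2}$ and $A=[1,2]$, so that $\AVb_u(f)=a_0+\sqrt2$. Correct the number of steps and take limits in the same order as in (a). Section \ref{sec:avar} uses the second half of Assumption \ref{ass}(iii) only to identify $\min F$. So for $p=\dist^2$ the estimator tends to $a_0+\min(\phi+p)$, which is less than $a_0+\sqrt2$ because $\phi'(1)>0=p'(1)$. For $\widetilde Z'$ the Gibbs measure concentrates at $r=0$, and by Remark \ref{rem:variants} the limit is $a_0+2$. If $\dist^2$ is given the weight $\gamma/2$, as in \cite[(2.3)]{CT}, both limits become $a_0+1$.

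\paragraph{(c) The logarithm.}
Let $d=2$, $A=[-1,1]$ and $c_k=2^{-4^k}$. Choose $\phi$ even, Lipschitz and $C^1$, non-decreasing on $[0,\infty)$ and of linear growth, with $\phi=c_k^4$ on $[c_k^2,c_k]$ for all $k\ge1$. This is possible because the slope needed between $c_{k+1}=c_k^4$ and $c_k^2$ is $O(c_k^2)$. Every penalty $p$ is exact, $g\ge\phi$, and the $r$-marginal of $\pi$ is proportional to $e^{-\lambda(\phi+p)}$. At $\lambda=\frac12c_k^{-4}\log(1/c_k)$ we have $e^{-\lambda\phi}=c_k^{1/2}$ on $[c_k^2,c_k]$, so
\[
\pi(|r|<c_k^2)\le\frac{c_k^2}{(c_k-c_k^2)\,c_k^{1/2}}\longrightarrow0.
\]
Hence $\pi(g)\ge c_k^4/2\ge\log\lambda/(20\lambda)$ for large $k$. Let $M,N\to\infty$ and $\gamma\to0$, and then $t\to\infty$. By \eqref{eq:decomp} and Lemmas \ref{lem:sample} and \ref{lem:mix}, the lower limit of the $L^2$ error is at least $(\log\lambda-C)/(20\lambda)$ along this sequence of $\lambda$. So the last term of \eqref{eq:main} has the right order.

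\paragraph{(d) The target in Theorem \ref{thm:general}.}
Let $S$ be uniform on $\{-3,1\}$ and $A=[0,1]$. Let $f$ be smooth and compactly supported, with $f(r,s)=rs$ on $A\times\{-3,1\}$. For $\rho(X)=\frac12(\E X+\AV_{1/2}(X))$ we have $\rho(f(r,S))=0$ for all $r\in A$, while $\underline\rho(f)=-\frac12$. Adding a constant makes $f$ positive and preserves the gap.

\end{document}
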